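\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\DA}{\mathcal{D}'_{\mathbb{A}}(\mathbb{R}^{d+1})}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bbm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
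\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Controllability of spatially invariant behaviours]
{Diophantine characterization of exact and approximate controllability
of behaviours of spatially invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{systems of linear partial differential equations with constant
coefficients, behaviours, controllability, approximate controllability,
spatially periodic distributions, small divisors}

\begin{abstract}
Necessary and sufficient conditions are given for controllability, and for
approximate controllability in the supremum norm, of the behaviour formed by
the spatially periodic distributional solutions of an arbitrary linear system
of partial differential equations with constant coefficients on $\mR^{d+1}$.
The conditions are lower bounds on normalized minors attached to the Fourier
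modes, and they do not depend on the control time. Sasane stated that both
properties are equivalent to a constant rank condition on each mode. We show
that for $d\geq2$ these are three different properties, and that the rank
condition characterizes approximate controllability in the topology of
distributions. We prove that the three do coincide if $d=1$, if the
coefficients and periods are algebraic over $\mQ(\pi)$, and, for each system,
for almost every choice of periods.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial matrix $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$ determines
the system
\begin{equation}\label{eq_system}
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},
\frac{\partial}{\partial t}\right)w=0
\end{equation}
of $m$ partial differential equations in $n$ unknowns. Fix a basis
$\mathbb{A}=\{\ba_1,\dots,\ba_d\}$ of $\mR^d$, and let $\DA$ be the space of
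distributions on $\mR^{d+1}$ having the periods $\ba_1,\dots,\ba_d$ in the
spatial variable $\bx$. We write $A$ for the matrix with rows
$\ba_1^\top,\dots,\ba_d^\top$, and $\Lambda:=A^{-1}\mZ^d$ for the lattice of
spatial frequencies.

\begin{definition}[Behaviour; Trajectory]
The {\em behaviour} $\fB=\fB(M)$ is the set of all $w\in(\DA)^n$ that satisfy
\eqref{eq_system}. Its elements are called {\em trajectories}.
\end{definition}

In Willems' approach to control theory, a system is controllable if the past of
any trajectory can be joined to the future of any other. For ordinary
differential equations this happens exactly when the rank of $M(\lambda)$ does
not depend on $\lambda\in\mC$; see \cite{PolWil}. For partial differential
equations without periodicity, see \cite{PilSha} and \cite{SasThoWil}.

The spatially periodic case was taken up by Sasane in \cite{Sas1} and
\cite{Sas2}. According to \cite[Theorem~1.3]{Sas2}, controllability and
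approximate controllability of $\fB$ are both equivalent to the requirement that
each Fourier mode pass the rank test. (We refer throughout to the arXiv versions
of these two articles.) The test is indeed necessary, as shown there. But the
proof of sufficiency multiplies a solution by a cutoff function of time, and the
product need not be a solution. For $d\geq2$ the assertion itself fails, as
Example~\ref{ex_one} shows by a direct computation. Even if every mode can be
steered, the steered modes may be too large to be the Fourier coefficients of a
distribution.

In this article we characterize each of the two properties, with no restriction
on $M$, $\mathbb{A}$ or $d$. We also identify the property that the rank test
does characterize, and we prove the equivalence stated in \cite{Sas2}, with
stronger conclusions, in three large classes of cases.

That Liouville numbers obstruct analysis on tori is well known \cite{GreWal}. In
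behavioural theory they were used to show the failure of division by Napp, van
der Put and Shankar \cite[Theorem~2.1]{NapPutSha}, and by Sasane and Wagner
\cite{SasWag}, who also gave a sufficient condition for the surjectivity of a
scalar operator on spatially periodic tempered distributions. Two further ideas
that we use come from earlier work. One is to patch trajectories by cutting off
a potential \cite{PilSha}. The other is the link, studied by Yamamoto and
Willems \cite{YamWil} for convolution systems on the line, between
controllability and B\'ezout identities over compactly supported distributions.

\subsection{Controllability and approximate controllability}

The first two of the following notions are those of \cite{Sas2}. Euclidean norms
are denoted by $|\cdot|$.

\begin{definition}[Controllability; Approximate and weak approximate
controllability]
Let $T>0$. The behaviour $\fB$ is called
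\begin{enumerate}
\item {\em controllable in time $T$} if for all $w_1,w_2\in\fB$ some $w\in\fB$
equals $w_1$ for $t<0$ and $w_2$ for $t>T$;
\item {\em approximately controllable in time $T$} if for all $w_1,w_2\in\fB$
and $\epsilon>0$ some $w\in\fB$ equals $w_1$ for $t<0$, while on
$\mR^d\times(T,\infty)$ the difference $w-w_2$ is a function with
$\sup|w-w_2|<\epsilon$;
\item {\em weakly approximately controllable in time $T$} if for all
$w_1,w_2\in\fB$ and every neighbourhood $\mathcal U$ of $0$ in
$(\calD'(\mR^d\times(T,\infty)))^n$ some $w\in\fB$ equals $w_1$ for $t<0$ and
satisfies $(w-w_2)|_{t>T}\in\mathcal U$.
\end{enumerate}
\end{definition}

Our criteria use a function that measures how close a Fourier mode comes to
losing rank.

\begin{notation}[$p_\bv$, $h_\bv$, $\rho$, $\Omega$]
For $\bv\in\mR^d$ put $M_\bv(\tau):=M(2\pi i\bv,\tau)$. The rows of $M_\bv$
generate a free submodule $\langle M_\bv\rangle$ of $\mC[\tau]^{1\times n}$, of
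rank $r_\bv$ say. Take an $r_\bv\times n$ matrix $R_\bv$ whose rows are a basis
of this module, and let $p_\bv$ be the vector of its maximal minors ($p_\bv:=1$
if $r_\bv=0$). Set
$$
h_\bv(\lambda):=\frac{|p_\bv(\lambda)|}{\|p_\bv\|}\qquad(\lambda\in\mC),
$$
where $\|\cdot\|$ is the Euclidean norm of the list of all coefficients of a
scalar, vector or matrix polynomial. A change of basis multiplies $p_\bv$ by a
nonzero constant, so $h_\bv$ depends only on $\langle M_\bv\rangle$. If the rows
of $M_\bv$ are independent over $\mC[\tau]$, one may take $R_\bv=M_\bv$.
Finally, let
$$
\rho(\bv,\lambda):=2+|\bv|+|\lambda|,\qquad
\Omega(\bv,\lambda):=\rho(\bv,\lambda)\,e^{|\re\lambda|}.
$$
\end{notation}

Consider the following three conditions, in which $(\bv,\lambda)$ ranges over
$\Lambda\times\mC$.
\begin{itemize}
\item[(H0)] $h_\bv(\lambda)>0$ for all $(\bv,\lambda)$.
\item[(H1)] For each $K>0$ there is an $N$ such that
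$h_\bv(\lambda)\geq\Omega(\bv,\lambda)^{-N}$ whenever
$\re\lambda\geq-K\log\rho(\bv,\lambda)$.
\item[(H2)] There is an $N$ such that
$h_\bv(\lambda)\geq\Omega(\bv,\lambda)^{-N}$ for all $(\bv,\lambda)$.
\end{itemize}
Clearly (H2)$\Rightarrow$(H1)$\Rightarrow$(H0). The matrices $M_\bv(\lambda)$
and $R_\bv(\lambda)$ have the same row space. Hence (H0) says that for each
$\bv\in\Lambda$ the rank of $M_\bv(\lambda)$ is independent of $\lambda$, or, by
the Smith form, that $\mC[\tau]^{1\times n}/\langle M_\bv\rangle$ is torsion
free. Thus (H0) is the condition of \cite{Sas2}.

We can now state the main results.

\begin{theorem}\label{thm_exact}
For every $M$, every $\mathbb{A}$ and every $T>0$, the following are equivalent:
\begin{enumerate}
\item $\fB$ is controllable in time $T$.
\item For all smooth $w_1,w_2\in\fB$, some smooth $w\in\fB$ equals $w_1$ for
$t<0$ and $w_2$ for $t>T$.
\item Every smooth trajectory agrees, for all sufficiently large $t$, with a
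trajectory that vanishes for $t<0$.
\item Condition {\em (H2)} holds.
\item There is a projection of $(\DA)^n$ onto $\fB$ given by convolution with a
matrix of compactly supported distributions on the cylinder
$(\mR^d/A^\top\mZ^d)\times\mR$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_approx}
For every $M$, every $\mathbb{A}$ and every $T>0$, the following are equivalent:
\begin{enumerate}
\item $\fB$ is approximately controllable in time $T$.
\item For all $w_1,w_2\in\fB$, $l\in\mN$ and $\epsilon,\mu>0$, there is a
$w\in\fB$, equal to $w_1$ for $t<0$, such that $w-w_2$ is of class $C^l$ for
$t>T$ and its derivatives of orders $0,\dots,l$ are bounded there by
$\epsilon e^{-\mu t}$.
\item Condition {\em (H1)} holds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_rank}
For every $M$, every $\mathbb{A}$ and every $T>0$, the behaviour $\fB$ is weakly
approximately controllable in time $T$ if and only if {\em (H0)} holds.
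Moreover, {\em (H0)} implies {\em (H2)}, and so is equivalent to all the
statements in Theorems~\ref{thm_exact} and~\ref{thm_approx}, in each of these
cases:
\begin{itemize}
\item[(a)] $d=1$;
\item[(b)] the coefficients of $M$ and the entries of $A$ are algebraic over
$\mQ(\pi)$;
\item[(c)] $A$ lies outside a certain Lebesgue null set, which depends only on
$M$.
\end{itemize}
\end{theorem}

In Section~\ref{sec_examples} we show that for every $d\geq2$ and every
$\mathbb{A}$, the three conditions are distinct already for $1\times2$ matrices.
We also show that $\Omega$ cannot be replaced by $\rho$ in (H2), and that the
set of exceptions in (c) can be residual.

Reversing time replaces $h_\bv(\lambda)$ by $h_\bv(-\lambda)$, and (H1) covers
the half-plane $\re\lambda\geq0$. So Theorems~\ref{thm_exact}
and~\ref{thm_approx} give the following relation between the two properties.

\begin{corollary}
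$\fB(M)$ is controllable in time $T$ if and only if both $\fB(M)$ and its time
reversal $\fB(M(\xi_1,\dots,\xi_d,-\tau))$ are approximately controllable in
time $T$.
\end{corollary}

\subsection{The space $\DA$ and its convolution operators}

We regard elements of $\DA$ as distributions on the cylinder
$(\mR^d/A^\top\mZ^d)\times\mR$, the torus having mass one. With
$e_\bv(\bx):=e^{2\pi i\bv\cdot\bx}$, each has a Fourier series
$w=\sum_{\bv\in\Lambda}e_\bv\otimes w_\bv$, convergent in the sense of
distributions. A family $(w_\bv)$ in $\calD'(\mR)$ arises in this way if and
only if for each $S>0$ there is an $N$ such that
\begin{equation}\label{eq_moderate}
|\langle w_\bv,\psi\rangle|\leq(2+|\bv|)^N\|\psi\|_{C^N}
\qquad(\bv\in\Lambda,\ \psi\in\calD((-S,S))).
\end{equation}
Indeed, a distribution has finite order on compact sets, and the Fourier
coefficients of a test function decrease rapidly in every $C^N$ norm. A vector
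$w\in(\DA)^n$ is a trajectory if and only if $R_\bv(d/dt)w_\bv=0$ for all
$\bv\in\Lambda$.

\begin{notation}[$\calR$]
Let $\calR$ be the ring of families $q=(q_\bv)_{\bv\in\Lambda}$ of entire
functions such that $|q_\bv(\zeta)|\leq\Omega(\bv,\zeta)^N$ on
$\Lambda\times\mC$ for some $N$.
\end{notation}

By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, $q_\bv$ is the
Laplace transform of a distribution $Q_\bv$ supported in $[-N,N]$, and Fourier
inversion shows that $(Q_\bv)$ satisfies \eqref{eq_moderate}. So
$\sum e_\bv\otimes Q_\bv$ is a compactly supported distribution on the cylinder.
We let $q$ act on $\DA$ by convolution with it, that is,
$(qw)_\bv=Q_\bv*w_\bv$. This action preserves smoothness and maps $\fB$ into
itself. A family of polynomials with bounded degrees and norms lies in $\calR$.
It acts by $(qw)_\bv=q_\bv(d/dt)w_\bv$, and hence locally in $t$.

\begin{notation}[$\fB_0$]
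$\fB_0$ is the set of trajectories that vanish for $t<0$.
\end{notation}

By linearity, in each of the controllability properties it suffices to treat
$w_1=0$. We then call the target $W$ and look for $w\in\fB_0$.

\section{Proof of Theorem~\ref{thm_exact}}

The idea is as follows. We first choose the bases $R_\bv$ so that their
coefficients are bounded while their minors do not degenerate. A lower bound on
$h_\bv$ then yields a B\'ezout identity for the minors in $\calR$. This provides
each trajectory with a potential, which may be cut off. Conversely, if
$h_\bv(\lambda)$ is very small, then some scalar output of the mode $\bv$ nearly
obeys the autonomous equation $z'=\lambda z$. That output remains very small
along a trajectory with zero past, and a contour integral produces a solution
along which it is not small.

For $\lambda\in\mC$ put $\ell_\lambda(\tau):=(\tau-\lambda)/(1+|\lambda|)$. Then
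$1/2\leq\|\ell_\lambda\|\leq1$, and $|\lambda|\leq|\zeta|+|\zeta-\lambda|$ gives
\begin{equation}\label{eq_ell}
|\ell_\lambda(\zeta)|\geq\frac{s}{2+|\zeta|}
\qquad\textrm{if }0<s\leq1\textrm{ and }|\zeta-\lambda|\geq s.
\end{equation}
By compactness, $\|fg\|/(\|f\|\|g\|)$ lies between two positive constants when
$f,g$ are nonzero scalar polynomials of bounded degree. Since $\Omega\geq2$,
constant factors can be absorbed into powers of $\Omega$, and we do so without
comment.

\begin{lemma}\label{lem_basis}
There are constants $C,D\geq1$, depending only on $M$, such that whenever
$r_\bv\geq1$, the matrix $R_\bv$ can be chosen as follows. Its entries and its
maximal minors have degree at most $D$,
$$
\|R_\bv\|\leq C,\qquad C^{-1}\leq\|p_\bv\|\leq C,
$$
and one of its maximal minors, $f_\bv$, is a product of at most $D$ factors
$\ell_\lambda$ (possibly the empty product).
\end{lemma}

\begin{proof}
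Let $r=r_\bv$, and let the rows of $R^0$ be any basis of $\langle M_\bv\rangle$.
Then $M_\bv=UR^0$ for a polynomial matrix $U$ having a nonzero $r\times r$
minor. The product of this minor with a maximal minor of $R^0$ is a minor of
$M_\bv$. So the maximal minors of $R^0$ have degree at most
$D_0:=n\deg_\tau M$. Let $F^0$ be an $r\times r$ submatrix of $R^0$ for which
$\|\det F^0\|$ is largest.

We remove the zeros of $\det F^0$ one at a time, as in the Blaschke--Potapov
factorization. If $\det F^0(\lambda)=0$, let $P$ be the orthogonal projection
onto a line in $\ker F^0(\lambda)$, and put $B:=I-P+\ell_\lambda P$. Then
$\det B=\ell_\lambda$, and $F^0B^{-1}=F^0(I-P)+F^0P/\ell_\lambda$ is a
polynomial matrix. Repeating this, we obtain $F^0=VF$, where $V$ is unimodular
and $F$ is a product of at most $D_0$ such matrices $B$. Thus $F$ has degree at
most $D_0$ and bounded norm, and the norm of $f_\bv:=\det F$ is bounded above
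and away from zero.

Set $R_\bv:=V^{-1}R^0$. Its maximal minors are those of $R^0$ divided by the
constant $\det V$, so $f_\bv$ has the largest norm among them. This gives the
bounds on $\|p_\bv\|$. By Cramer's rule, each entry of $(\adj F)R_\bv$ is zero
or, up to sign, a maximal minor of $R_\bv$. Hence $f_\bv R_\bv=F(\adj F)R_\bv$
has degree at most $2D_0$ and bounded norm, and then so does $R_\bv$.
\end{proof}

We fix this choice of $R_\bv$. For $J\subset\{1,\dots,n\}$ with $|J|=r_\bv$, let
$I_J$ consist of the columns of the identity matrix $I_n$ indexed by $J$, and
put
$$
p_{J,\bv}:=\det(R_\bv I_J),\qquad
\Pi_{J,\bv}:=p_{J,\bv}I_n-I_J\adj(R_\bv I_J)R_\bv.
$$
If $r_\bv=0$, we set $p_{\emptyset,\bv}=f_\bv=1$ and
$\Pi_{\emptyset,\bv}=I_n$. If $|J|\neq r_\bv$, we set $p_{J,\bv}=0$ and
$\Pi_{J,\bv}=0$. This defines families $p_J\in\calR$ and
$\Pi_J\in\calR^{n\times n}$ of polynomials with bounded degrees and norms. We
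have $R_\bv\Pi_{J,\bv}=0$, and the rows of $\Pi_{J,\bv}-p_{J,\bv}I_n$ lie in
$\langle M_\bv\rangle$. Consequently
\begin{equation}\label{eq_Pi}
\Pi_J\big((\DA)^n\big)\subset\fB,\qquad
\Pi_Jw=p_Jw\quad\textrm{for }w\in\fB.
\end{equation}
Let $\calI$ be the ideal of $\calR$ generated by the $p_J$. Choose $J_\bv$ with
$f_\bv=p_{J_\bv,\bv}$. Indicator functions of subsets of $\Lambda$ belong to
$\calR$, and so $f:=(f_\bv)\in\calI$.

Given $T>0$, we fix $\chi\in C^\infty(\mR)$ with $\chi(t)=0$ for $t\leq0$ and
$\chi(t)=1$ for $t\geq T/4$.

\begin{lemma}\label{lem_cut}
If $q\in\calI$ and $W\in\fB$, then some $w\in\fB_0$ equals $qW$ for $t>T$. If
$W$ is smooth, then $w$ can be taken smooth.
\end{lemma}

\begin{proof}
Write $q=\sum_Jq_Jp_J$ and put $w:=\sum_J\Pi_J(\chi\cdot(q_JW))$. The claims
follow from \eqref{eq_Pi}, because $q_JW\in\fB$ and $\Pi_J$ acts locally in $t$.
\end{proof}

The next lemma is a statement of corona type, of the kind proved for weighted
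rings of entire functions by H\"ormander \cite{Hor67}. Since our generators are
polynomials of bounded degree, there is an elementary proof, and it gives the
uniformity in $\bv$ that we need.

\begin{lemma}\label{lem_bezout}
For each $\bv\in\Lambda$, let $g_\bv$ and $\tilde g_\bv$ be products of at most
$D$ factors $\ell_\lambda$.
\begin{enumerate}
\item Suppose there is an $N$ such that
$h_\bv(\lambda)\geq\Omega(\bv,\lambda)^{-N}$ whenever $g_\bv(\lambda)=0$. Then
$1\in g\calR+\calI$.
\item Suppose each zero of $g_\bv$ is at distance at least $1$ from each zero of
$\tilde g_\bv$. Then $\alpha_\bv g_\bv+\beta_\bv\tilde g_\bv=1$ for polynomials
$\alpha_\bv,\beta_\bv$ whose degrees and norms are bounded in terms of $D$
alone.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $\theta_\lambda(\tau):=(1+\bar\lambda\tau)/(1+|\lambda|^2)$
satisfies $\theta_\lambda(\lambda)=1$ and
$\|\theta_\lambda\|\leq2/(1+|\lambda|)$.

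(1) After replacing $N$ by a larger integer, we can find for each zero $\lambda$
of $g_\bv$ a set $J$ with $|p_{J,\bv}(\lambda)|\geq\Omega(\bv,\lambda)^{-N}$.
Take $\sigma=\pm1$ with $\sigma\re\lambda=|\re\lambda|$, and define
$$
\phi(\zeta):=\frac{\theta_\lambda(\zeta)^N\,e^{\sigma N(\zeta-\lambda)}}
{p_{J,\bv}(\lambda)}.
$$
As $\rho(\bv,\lambda)\leq(2+|\bv|)(1+|\lambda|)$, we get
$$
|\phi(\zeta)|\leq\big(2(2+|\bv|)(1+|\zeta|)\big)^Ne^{N|\re\zeta|}
\leq\Omega(\bv,\zeta)^{3N}.
$$
The function $1-\phi\,p_{J,\bv}$ vanishes at $\lambda$, so
\begin{equation}\label{eq_one_zero}
1-\phi\,p_{J,\bv}=\ell_\lambda a
\end{equation}
with $a$ entire. We have $|a(\zeta)|\leq\Omega(\bv,\zeta)^{N'}$ with $N'$
independent of $\bv$ and $\lambda$. For $|\zeta-\lambda|\geq1$ this follows from
\eqref{eq_ell}. In the remaining disc it follows from the maximum principle,
since $\Omega(\bv,\cdot)$ varies there by at most an absolute factor. Now
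multiply the identities \eqref{eq_one_zero} over the zeros of $g_\bv$, counted
with multiplicity, and expand the left side. There are at most $D$ factors, so
the result has the form $1-\sum_Jq_Jp_J=g\tilde a$ with $q_J,\tilde a\in\calR$.

(2) At a zero $\lambda$ of $g_\bv$ we have
$|\tilde g_\bv(\lambda)|\geq(2+|\lambda|)^{-D}$ by \eqref{eq_ell}. So
$\phi:=\theta_\lambda^D/\tilde g_\bv(\lambda)$ has bounded norm, and
$1-\phi\tilde g_\bv=\ell_\lambda a$ for a polynomial $a$ of bounded degree and
norm. Multiply these identities as before.
\end{proof}

We turn to the obstruction.

\begin{lemma}\label{lem_obstruction}
Let $T>0$. There is an $L\geq0$, depending only on $M$ and $T$, with the
following property. Let $(\bv,\lambda)\in\Lambda\times\mC$ with $r_\bv\geq1$,
and write $\Omega=\Omega(\bv,\lambda)$ and $\delta=|p_\bv(\lambda)|^{1/r_\bv}$.
Then $R_\bv(d/dt)u=0$ has a solution, independent of $T$, of the form
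\begin{equation}\label{eq_u}
u(t)=\frac1{2\pi i}\int_\Gamma G(\zeta)e^{\zeta t}\,d\zeta,\qquad
|G|\leq\Omega^L\textrm{ on }\Gamma,
\end{equation}
where $\Gamma$ is a circle with centre $\lambda$ and radius in $[1,2]$, and
there is a continuous linear functional $\Phi$ on $(\calD'((T,\infty)))^n$, such
that:
\begin{enumerate}
\item $|\Phi(u)-1|\leq\delta\,\Omega^L$.
\item If $w\in\fB_0$, then $|\Phi(w_\bv)|\leq\delta\,\Omega^N$, where $N$ may
depend on $w$ and $T$ but not on $(\bv,\lambda)$.
\item If $R_\bv(d/dt)y=0$ and $|y|\leq1$ almost everywhere on $(T,\infty)$, then
$|\Phi(y)|\leq\Omega^L$. If in addition $\re\lambda\geq1$, then
$|\Phi(y)|\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the product of the $r_\bv$ singular values of
$R_\bv(\lambda)$ is $|p_\bv(\lambda)|$. So there is a unit row vector $\eta$ for
which $\bb:=\eta R_\bv(\lambda)$ satisfies $|\bb|\leq\delta$. Write
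$$
\eta R_\bv(\tau)=\bb+(\tau-\lambda)\bbm(\tau).
$$
The polynomial row $\bbm$ has degree less than $D$, and its norm is at most a
constant times $(1+|\lambda|)^D$. Fix $\varphi\in\calD((T,T+1))$ with
$\varphi\geq0$ and $\int\varphi=1$, and define
$$
Z_y:=e^{-\lambda t}\,\bbm(d/dt)y,\qquad\Phi(y):=\langle Z_y,\varphi\rangle.
$$
Then
\begin{equation}\label{eq_Z}
Z_y'=-e^{-\lambda t}\,\bb y\qquad\textrm{whenever }R_\bv(d/dt)y=0.
\end{equation}

Choose the radius of $\Gamma$ so that $\Gamma$ is at distance at least
$1/(2D+2)$ from the zeros of $f_\bv$, and let
$G:=I_{J_\bv}(R_\bv I_{J_\bv})^{-1}\eta^*$. By Lemma~\ref{lem_basis} and
\eqref{eq_ell}, $|G|$ is bounded on $\Gamma$ by a fixed power of $\Omega$. Since
$R_\bv G=\eta^*$ is constant, Cauchy's theorem gives $R_\bv(d/dt)u=0$.

(1) We have $\bbm(\zeta)G(\zeta)=(1-\bb G(\zeta))/(\zeta-\lambda)$, and hence
$$
Z_u(t)=1-\frac1{2\pi i}\int_\Gamma\frac{\bb G(\zeta)}{\zeta-\lambda}\,
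e^{(\zeta-\lambda)t}\,d\zeta.
$$
On $(T,T+1)$ the last term has modulus at most
$\delta e^{2(T+1)}\max_\Gamma|G|$.

(2) Fix $\varphi_0\in\calD((-1,0))$ with integral $1$, and let
$\psi\in\calD(\mR)$ satisfy $\psi'=\varphi_0-\varphi$. Since $Z_{w_\bv}$
vanishes for $t<0$, \eqref{eq_Z} gives
$$
\Phi(w_\bv)=-\langle Z_{w_\bv},\psi'\rangle
=-\bb\,\langle w_\bv,e^{-\lambda t}\psi\rangle.
$$
Now apply \eqref{eq_moderate}.

(3) The first bound follows by moving the derivatives in $\bbm(d/dt)$ onto
$e^{-\lambda t}\varphi$. Let $\re\lambda\geq1$. By \eqref{eq_Z},
$|Z_y'|\leq\delta e^{-t}$ on $(T,\infty)$, so $Z_y$ is continuous there and has
a limit at $+\infty$. The limit is zero, since moving the derivatives again
shows that $\langle Z_y,\varphi(\cdot-S)\rangle=O(e^{-S})$ as $S\to\infty$.
Therefore $|Z_y|\leq\delta$ on $(T,\infty)$.
\end{proof}

Given a sequence $(\bv_k,\lambda_k)$, we denote the associated objects by
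$\rho_k$, $\Omega_k$, $\delta_k$, $\Gamma_k$, $u_k$ and $\Phi_k$.

\begin{lemma}\label{lem_sequence}
\begin{enumerate}
\item If {\em (H0)} fails, there is a smooth $W\in\fB$ such that, for every
$T>0$, $W|_{t>T}$ lies outside the closure of $\{w|_{t>T}:w\in\fB_0\}$ in the
topology of distributions.
\item Suppose that {\em (H0)} holds, and that $X\subset\Lambda\times\mC$ is a
set on which no bound $h_\bv(\lambda)\geq\Omega(\bv,\lambda)^{-N}$ is valid.
Then $X$ contains a sequence $(\bv_k,\lambda_k)_{k\geq1}$ such that
\begin{equation}\label{eq_bad}
\textrm{the }\bv_k\textrm{ are distinct},\qquad r_{\bv_k}\geq1,\qquad
\delta_k\leq\Omega_k^{-2k}.
\end{equation}
\item For any sequence satisfying \eqref{eq_bad} and any $T>0$, we have
$|\Phi_k(u_k)|\geq1/2$ for large $k$. Moreover,
\begin{equation}\label{eq_W}
W:=\sum_k\Omega_k^{-k}\,e_{\bv_k}\otimes u_k
\end{equation}
is a smooth trajectory.
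\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply Lemma~\ref{lem_obstruction} at a point where $h_\bv(\lambda)=0$, and
take $W=e_\bv\otimes u$. As $\delta=0$, the continuous functional
$w\mapsto\Phi(w_\bv)$ is $1$ at $W$ and $0$ on $\fB_0$.

(2) A polynomial vector without zeros is bounded away from zero on $\mC$. So
$\inf h_\bv>0$ for each $\bv$, and the hypothesis on $X$ persists when finitely
many $\bv$ are discarded. Also $h_\bv\equiv1$ if $r_\bv=0$. Since
$|p_\bv|\leq Ch_\bv$ and $r_\bv\leq n$, the points can be chosen inductively.

(3) The first claim follows from Lemma~\ref{lem_obstruction}(1). By
\eqref{eq_u}, on $|t|\leq S$ the derivatives of order $j$ of the $k$th term of
\eqref{eq_W} are bounded by $C_{j,S}\Omega_k^{L+j+S-k}$. This is summable in
$k$, because $\Omega_k\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
We show that (4) implies each of (1), (2), (5), that each of these implies (3),
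and that (3) implies (4).

\medskip

\noindent{\bf (4) $\Rightarrow$ (1), (2), (5)}: Lemma~\ref{lem_bezout}(1), with
$g=f\in\calI$, gives $1=\sum_Jq_Jp_J$ with $q_J\in\calR$. So (1) and (2) follow
from Lemma~\ref{lem_cut}. By \eqref{eq_Pi}, the operator $\sum_J\Pi_Jq_J$ maps
$(\DA)^n$ into $\fB$ and is the identity on $\fB$. This proves (5).

\medskip

\noindent{\bf (1), (2) or (5) $\Rightarrow$ (3)}: Only (5) needs an argument.
Let the kernel of the projection $P$ be supported in $|t|\leq S$, and let
$W\in\fB$. Then $P(\chi(\cdot-S)W)$ lies in $\fB_0$ and equals $PW=W$ for
$t>2S+T$.

\medskip

\noindent{\bf (3) $\Rightarrow$ (4)}: By Lemma~\ref{lem_sequence}(1), (H0)
holds. Suppose that (H2) fails. Take a sequence satisfying \eqref{eq_bad}, and
the trajectory $W$ of \eqref{eq_W}. By (3), some $w\in\fB_0$ equals $W$ for
$t>T'$, where $T'>0$. Form the functionals $\Phi_k$ for the time $T'$. For large
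$k$, Lemma~\ref{lem_obstruction}(2) gives
$$
\tfrac12\Omega_k^{-k}\leq|\Phi_k(W_{\bv_k})|=|\Phi_k(w_{\bv_k})|
\leq\Omega_k^{N-2k}.
$$
This is impossible, since $\Omega_k\geq2$.
\end{proof}

\section{Proof of Theorem~\ref{thm_approx}}

For approximate controllability, exponentials that decay fast enough need not be
steered. Accordingly, we divide the zeros of $f_\bv$ into slow and fast ones,
using the parameter $K$ of (H1), and accept an error made of fast exponentials.
We have no information on how the exponent $N$ in (H1) grows with $K$. The
construction is therefore arranged so that $N$ does not enter the error term.

\begin{proof}[Proof of Theorem~\ref{thm_approx}]
Since (2)$\Rightarrow$(1) is immediate, it remains to prove
(1)$\Rightarrow$(3)$\Rightarrow$(2).

\medskip

\noindent{\bf (1) $\Rightarrow$ (3)}: Uniform convergence implies convergence of
distributions, so (H0) holds by Lemma~\ref{lem_sequence}(1). Suppose that (H1)
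fails for some $K$. Lemma~\ref{lem_sequence}(2) gives a sequence satisfying
\eqref{eq_bad} and $\re\lambda_k\geq-K\log\rho_k$. A renumbered subsequence has
the same properties, so we may assume that $\re\lambda_k\geq1$ for all $k$, or
that $\re\lambda_k<1$ for all $k$.

For any $W\in\fB$ there is, by (1), a $w\in\fB_0$ with $|W-w|\leq1$ for $t>T$.
The Fourier coefficients $y_k:=(W-w)_{\bv_k}$ then satisfy $|y_k|\leq1$ on
$(T,\infty)$, and Lemma~\ref{lem_obstruction}(2) gives
\begin{equation}\label{eq_compare}
|\Phi_k(W_{\bv_k})|\leq\Omega_k^{N-2k}+|\Phi_k(y_k)|,
\end{equation}
with $N$ independent of $k$.

Suppose first that $\re\lambda_k\geq1$, and take $W$ from \eqref{eq_W}. By
\eqref{eq_compare} and Lemma~\ref{lem_obstruction}(3),
$\frac12\Omega_k^{-k}\leq\Omega_k^{N-2k}+\Omega_k^{-2k}$ for large $k$, which is
false.

Suppose next that $\re\lambda_k<1$. Then $\Omega_k\leq\rho_k^{K+3}$. We claim
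that
$$
W:=\sum_k\Omega_k^{L+2}\,e_{\bv_k}\otimes u_k
$$
is a distribution, and hence a trajectory. For $\psi\in\calD((-S,S))$,
$\zeta\in\Gamma_k$ and $j\in\mN$, integration by parts yields
$$
\Big|\int e^{\zeta t}\psi(t)\,dt\Big|
\leq C_{j,S}(1+|\lambda_k|)^{-j}\,\Omega_k^S\,\|\psi\|_{C^j}.
$$
Take $j\geq(K+3)(2L+2+S)$. Then \eqref{eq_u} gives
$$
|\langle W_{\bv_k},\psi\rangle|
\leq2C_{j,S}\frac{\rho_k^j}{(1+|\lambda_k|)^j}\|\psi\|_{C^j}
\leq2C_{j,S}(2+|\bv_k|)^j\|\psi\|_{C^j},
$$
so \eqref{eq_moderate} holds, as claimed. Now \eqref{eq_compare} and
Lemma~\ref{lem_obstruction}(3) give
$\frac12\Omega_k^{L+2}\leq\Omega_k^{N-2k}+\Omega_k^L$ for large $k$. The left
side is at least $2\Omega_k^L$, so this too is false.

\medskip

\noindent{\bf (3) $\Rightarrow$ (2)}: Fix $W\in\fB$ and $l,\epsilon,\mu$. The
number $K>2$ will be chosen at the end.

\smallskip

{\em Step 1: splitting the target.} Call a zero of $f_\bv$ {\em slow} if it is
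joined, by a chain of zeros of $f_\bv$ with steps of length less than $1$, to a
zero $\lambda'$ with $\re\lambda'\geq-K\log\rho(\bv,\lambda')$. The trivial
chain is allowed. Call the other zeros {\em fast}, and write
$f_\bv=f_\bv^+f_\bv^-$, where $f_\bv^+$ collects the factors $\ell_\lambda$ with
$\lambda$ slow. Fast zeros satisfy $\re\lambda<-K\log\rho(\bv,\lambda)$, and are
at distance at least $1$ from all slow zeros. Slow zeros satisfy
$$
\re\lambda\geq-K\log(\rho(\bv,\lambda)+D)-D\geq-K'\log\rho(\bv,\lambda),
$$
where $K'$ depends only on $K$ and $D$.

By (H1) for $K'$ and Lemma~\ref{lem_bezout}(1), we have $1\in f^+\calR+\calI$.
Multiplying by $f^-$ and using $f\in\calI$, we get $f^-\in\calI$. By
Lemma~\ref{lem_bezout}(2), $\alpha f^++\beta f^-=1$, where the degrees and norms
of $\alpha_\bv,\beta_\bv$ are bounded independently of $\bv$ {\em and of $K$}.
Thus
$$
W=\beta f^-W+f^+z,\qquad z:=\alpha W\in\fB.
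$$
By Lemma~\ref{lem_cut}, some $\tilde w\in\fB_0$ equals $\beta f^-W$ for $t>T$.

\smallskip

{\em Step 2: a trajectory close to $f^+z$.} Put
$\Pi:=(\Pi_{J_\bv,\bv})_{\bv\in\Lambda}$. As in \eqref{eq_Pi}, we have
$\Pi(\chi z)\in\fB_0$ and $\Pi z=fz$. Hence
$$
g:=\Pi(\chi z)-f(\chi z)
$$
is supported in $0\leq t\leq T/4$. Apply \eqref{eq_moderate} to $W$, and use the
bounds on $\alpha$, $\Pi$ and $f$. This gives an $N_0$, independent of $\bv$ and
$K$, such that
\begin{equation}\label{eq_g}
|\langle g_\bv,\psi\rangle|\leq(2+|\bv|)^{N_0}\|\psi\|_{C^{N_0}([-T/2,T/2])}
\end{equation}
for all $\psi\in C^\infty([-T/2,T/2])$.

Let $E_\bv$ be the fundamental solution of $f_\bv^-(d/dt)$ with support in
$[0,\infty)$, and set
\begin{equation}\label{eq_y}
y_\bv:=E_\bv*(\Pi(\chi z))_\bv=f_\bv^+(d/dt)(\chi z_\bv)+E_\bv*g_\bv.
\end{equation}
If there are no fast zeros, $E_\bv$ is the Dirac measure. Otherwise it is the
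convolution of at most $D$ functions $(1+|\lambda|)e^{\lambda t}1_{t>0}$ with
$\re\lambda<0$, each of which has a primitive supported in $[0,\infty)$ and
bounded there by $t+2$. So in either case $E_\bv$ is a derivative, of order at
most $D$, of a function that is supported in $[0,\infty)$ and is locally
bounded, uniformly in $\bv$. Convolution with $E_\bv$ therefore preserves
\eqref{eq_moderate} for families supported in $[0,\infty)$. It also commutes
with $R_\bv(d/dt)$. Thus $y:=\sum e_\bv\otimes y_\bv$ belongs to $\fB_0$.

Put $w:=\tilde w+y\in\fB_0$. By \eqref{eq_y},
\begin{equation}\label{eq_error}
w-W=\sum_{\bv\in\Lambda}e_\bv\otimes(E_\bv*g_\bv)\qquad\textrm{for }t>T.
\end{equation}

\smallskip

{\em Step 3: the error.} The terms of \eqref{eq_error} with $f_\bv^-=1$ vanish
for $t>T$. For the other $\bv$, let $\gamma_\bv$ be the positively oriented
boundary of the union of the unit discs centred at the fast zeros. Its length is
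at most $2\pi D$, and
$$
E_\bv(s)=\frac1{2\pi i}\int_{\gamma_\bv}\frac{e^{\zeta s}}{f_\bv^-(\zeta)}\,
d\zeta\qquad(s>0).
$$
A point $\zeta\in\gamma_\bv$ is at distance at least $1$ from all fast zeros,
and at distance $1$ from one of them, say $\lambda$. With
$\rho=\rho(\bv,\lambda)$, we get from this and \eqref{eq_ell} that
$$
|\zeta|\leq\rho,\qquad
|f_\bv^-(\zeta)|^{-1}\leq(2+|\zeta|)^D\leq\rho^{2D},\qquad
|e^{\zeta s}|\leq e^s\rho^{-Ks}\leq\rho^{-(K-2)s}.
$$
As $\rho\geq2+|\bv|$, it follows that
\begin{equation}\label{eq_E}
|E_\bv^{(j)}(s)|\leq D\,(2+|\bv|)^{2D+j-(K-2)s}
\qquad\textrm{if }(K-2)s\geq2D+j.
\end{equation}

Since $N_0$ does not depend on $K$, we may require that
$$
(K-2)T/4\geq2N_0+2D+l+d+1.
$$
For $t>T$ we have $(E_\bv*g_\bv)(t)=\langle g_\bv,E_\bv(t-\cdot)\rangle$, and
$t-t'\geq t/2$ when $|t'|\leq T/2$. By \eqref{eq_g} and \eqref{eq_E}, each
derivative of order at most $l$ of the term with index $\bv$ in \eqref{eq_error}
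is bounded by
$$
D(2\pi)^l(2+|\bv|)^{2N_0+2D+l-(K-2)t/2}
\leq D(2\pi)^l(2+|\bv|)^{-d-1}\,2^{-(K-2)t/4}.
$$
Summing over $\Lambda$, we find that $w-W$ is of class $C^l$ for $t>T$, and that
its derivatives of order at most $l$ are bounded by $C'2^{-(K-2)t/4}$, with $C'$
independent of $K$. For $K$ large enough this is at most $\epsilon e^{-\mu t}$
for all $t>T$.
\end{proof}

\section{Proof of Theorem~\ref{thm_rank}}

The first assertion only requires steering finitely many modes at a time. For
the second, we use real algebraic geometry to bound $h_\bv$ from below in terms
of finitely many polynomials in $\bv$. What is left is to see how small the
nonzero values of a polynomial on $\Lambda$ can be.

\begin{proof}[Proof of Theorem~\ref{thm_rank}]
Weak approximate controllability implies (H0) by Lemma~\ref{lem_sequence}(1);
this is in substance the necessity result of \cite{Sas2}. Conversely, assume
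(H0). For each $\bv$, the polynomials $p_{J,\bv}$ generate the unit ideal of
$\mC[\tau]$. So $\calI$ contains the indicator function of every finite subset
of $\Lambda$. By Lemma~\ref{lem_cut}, each partial sum of the Fourier series of
a trajectory $W$ agrees for $t>T$ with an element of $\fB_0$. These sums
converge to $W$, which proves the first assertion.

For $\by\in\mR^d$ define $\kappa(\by):=\inf_{\lambda\in\mC}h_\by(\lambda)$. Then
$0\leq\kappa(\by)\leq h_\by(0)\leq1$, and (H0) says that $\kappa>0$ on
$\Lambda$. We claim that $\kappa$ is semialgebraic.

The set where $r_\by$ has a given value $r$ is semialgebraic, and $\kappa=1$ on
it if $r=0$. Let $r\geq1$, and write $M_\by=UR_\by$ and $R_\by=VM_\by$. Then
$VU$ is the identity, so the maximal minors $u_I$ of $U$ have no common zero.
The $r\times r$ minor of $M_\by$ with rows $I$ and columns $J$ equals
$u_Ip_{J,\by}$. Suppose that $\tilde u_I\tilde p_J$ is another factorization of
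these minors in which the $\tilde u_I$ have no common zero. B\'ezout's identity
shows that each of the vectors $\tilde p$ and $p_\by$ is a polynomial multiple
of the other, so they differ by a nonzero constant factor. Thus $h_\by$ can be
computed from any such factorization. All the polynomials involved have degree
at most $n\deg_\tau M$. Hence the relation $s=\kappa(\by)$ is expressed by a
first order formula over the ordered field $\mR$, whose parameters are $\pi$ and
the real and imaginary parts of the coefficients of $M$. By the
Tarski--Seidenberg theorem \cite{BocCosRoy}, it is equivalent to a Boolean
combination of sign conditions on finitely many real polynomials $P_i(\by,s)$.
This proves the claim.

Fix $\by$ with $\kappa(\by)>0$. Some $P_i(\by,\cdot)$ that is not identically
zero must vanish at $\kappa(\by)$, for otherwise the sign conditions would hold
on an interval of values of $s$. Divide the equation $P_i(\by,\kappa(\by))=0$ by
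the lowest power of $\kappa(\by)$ having a nonzero coefficient, and use
$\kappa\leq1$. Let $\calQ$ be the finite set of nonzero polynomials in $\by$
that occur as coefficients of powers of $s$ in the $P_i$. We obtain, with $N$
independent of $\by$,
\begin{equation}\label{eq_Q}
0<|Q(\by)|\leq(2+|\by|)^N\kappa(\by)\qquad\textrm{for some }Q\in\calQ.
\end{equation}
So (H0) implies (H2) provided that for each $Q\in\calQ$ there is an $N'$ with
\begin{equation}\label{eq_dioph}
|Q(\bv)|\geq(2+|\bv|)^{-N'}
\qquad\textrm{whenever }\bv\in\Lambda\textrm{ and }Q(\bv)\neq0.
\end{equation}
Finitely many $\bv$ may be ignored here, and constant $Q$ cause no difficulty.

\medskip

\noindent{\bf Case (a)}: A nonconstant polynomial in one variable tends to
infinity in modulus, so \eqref{eq_dioph} holds.

\medskip

\noindent{\bf Case (b)}: Carry out the above argument in the variable
$\bk=A\by$. All the parameters are then real numbers algebraic over $\mQ(\pi)$.
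Each can be specified as the $j$th real root of a polynomial with coefficients
in $\mZ[\pi]$. So the formula needs only the parameter $\pi$, and elimination of
quantifiers gives $\calQ\subset\mZ[\pi][\bk]$. For $Q\in\calQ$ and
$\bk\in\mZ^d$, the number $Q(\bk)$ is thus the value at $\pi$ of an integer
polynomial of bounded degree, whose height is at most a fixed power of
$2+|\bk|$. By a theorem of Mahler \cite{Mah32}, \cite{Mah53}, for each $j$ there
are $c,c'>0$ such that $|P(\pi)|\geq cH^{-c'}$ for every nonzero integer
polynomial $P$ of degree at most $j$ and height $H$. This gives
\eqref{eq_dioph}.

\medskip

\noindent{\bf Case (c)}: The set $\calQ$ in \eqref{eq_Q} does not depend on $A$.
Let $Q\in\calQ$ have degree $j\geq1$, and choose a unit vector $\bz\in\mR^d$ at
which its homogeneous part of degree $j$ has modulus $c>0$. Let
$\bk\in\mZ^d\setminus\{0\}$. On each line $B=B_0+s\,\bz\bk^\top/|\bk|$ in
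$\mR^{d\times d}$, the function $Q(B\bk)$ is a polynomial of degree $j$ in $s$,
whose leading coefficient has modulus at least $c$. So the inequality
$$
|Q(B\bk)|<|\bk|^{-j(d+1)}
$$
forces $s$ to be within $c^{-1/j}|\bk|^{-d-1}$ of one of its $j$ roots. By
Fubini's theorem, the matrices $B$ in a fixed ball that satisfy this inequality
form a set of measure $O(|\bk|^{-d-1})$. By the Borel--Cantelli lemma, almost
every $B$ satisfies it for only finitely many $\bk$. Matrix inversion preserves
null sets, so taking $B=A^{-1}$ gives \eqref{eq_dioph} for almost every $A$.
\end{proof}

\section{Examples}\label{sec_examples}

Let $d\geq2$, and let $\mathbb{A}$ be arbitrary. For $\sigma\in\{2,3\}$ define
$$
q_1:=2,\qquad q_{j+1}:=2^{q_j^\sigma},\qquad
\vartheta:=\sum_{j\geq1}\frac1{q_j},\qquad
b(\xi):=\frac{(\vartheta\ba_2-2\ba_1)\cdot\xi}{2\pi i}-1.
$$
For $\bv=A^{-1}\bk$ with $\bk\in\mZ^d$, we have
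$b_\bv:=b(2\pi i\bv)=\vartheta k_2-2k_1-1$. The $j$th partial sum of the series
for $\vartheta$ is $s_j/q_j$, where $s_j$ is odd and $0<s_j<q_j$, and
$0<\vartheta-s_j/q_j\leq2/q_{j+1}$. So the frequencies
$\bv_j:=A^{-1}((s_j-1)/2,q_j,0,\dots,0)^\top$ satisfy
\begin{equation}\label{eq_small}
|\bv_j|\asymp q_j,\qquad0<b_{\bv_j}\leq2q_j\,2^{-q_j^\sigma}.
\end{equation}
On the other hand,
\begin{equation}\label{eq_lower}
|b_\bv|\geq2^{-1-|k_2|^\sigma}\qquad\textrm{for all }\bv\in\Lambda.
\end{equation}
This is clear if $k_2=0$. Otherwise let $j$ be least with $q_j>|k_2|$, so that
$q_j\leq2^{|k_2|^\sigma}$. The number $k_2s_j/q_j$ is not an integer, and
$q_{j+1}\geq4q_j^2$. Hence $|b_\bv|\geq1/q_j-2q_j/q_{j+1}\geq1/(2q_j)$, which
proves \eqref{eq_lower}.

\begin{example}[The rank condition does not imply approximate controllability]
\label{ex_one}
Take either value of $\sigma$, and $M=[\,\tau\;\;-b(\xi)\,]$. The equation for
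$w=(y,u)$ is
$$
\frac{\partial y}{\partial t}=b\Big(\frac{\partial}{\partial\bx}\Big)u.
$$
By \eqref{eq_lower}, $M_\bv(\lambda)$ always has rank $1$, so (H0) holds. By
\eqref{eq_small}, (H1) fails along $(\bv_j,0)$.

The failure of approximate controllability can also be seen without
Theorem~\ref{thm_approx}. The time-independent distribution
$W=(\sum_je_{\bv_j},0)$ is a trajectory. Let $w=(y,u)\in\fB_0$, and let
$\varphi,\psi$ be as in the proof of Lemma~\ref{lem_obstruction}. By
\eqref{eq_moderate} and \eqref{eq_small},
$$
\langle y_{\bv_j},\varphi\rangle=\langle y_{\bv_j}',\psi\rangle
=b_{\bv_j}\langle u_{\bv_j},\psi\rangle\longrightarrow0.
$$
So the first component of $\langle(W-w)_{\bv_j},\varphi\rangle$ tends to $1$,
and $\sup_{t>T}|W-w|<1$ is impossible, whatever $T$ is. This disproves the
implications (3)$\Rightarrow$(1) and (3)$\Rightarrow$(2) of
\cite[Theorem~1.3]{Sas2}, and the sufficiency part of \cite[Theorem~1.6]{Sas1}.
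\end{example}

\begin{example}[Approximate controllability does not imply controllability]
Consider the controlled heat equation given by
$$
M=[\,\tau-(\xi_1^2+\dots+\xi_d^2)\;\;\;-b(\xi)\,].
$$
We may compute $h_\bv$ from $p_\bv=(\tau+4\pi^2|\bv|^2,-b_\bv)$, whose norm lies
between $1$ and a constant times $(2+|\bv|)^2$. So a bound
$h_\bv(\lambda)\geq\Omega(\bv,\lambda)^{-N}$ holds outside the set
$$
X:=\{(\bv,\lambda):|\lambda+4\pi^2|\bv|^2|<1\}.
$$
For each $K$, the points of $X$ with $\re\lambda\geq-K\log\rho(\bv,\lambda)$
involve only finitely many $\bv$, and $b_\bv\neq0$. Hence (H1) holds. On $X$ we
have $\log\Omega(\bv,\lambda)\asymp1+|\bv|^2$.

If $\sigma=3$, then \eqref{eq_small} shows that (H2) fails along
$(\bv_j,-4\pi^2|\bv_j|^2)$. The behaviour is approximately controllable in every
time and controllable in none. So the implication (1)$\Rightarrow$(2) of
\cite[Theorem~1.3]{Sas2} fails too.

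If $\sigma=2$, then \eqref{eq_lower} shows that (H2) holds, so the behaviour is
controllable in every time. Yet along the same points $h_\bv(\lambda)$ decays
faster than any power of $\rho$. Thus the exponential factor in $\Omega$ cannot
be omitted from (H2).
\end{example}

\begin{example}[The exceptional periods can form a residual set]
Let $M=[\,\tau\;\;-(\xi_1^2+1)\,]$, and let $A$ vary. If $\bz$ is $2\pi$ times
the first row of $A^{-1}$, then $M_\bv=[\,\tau\;\;(\bz\cdot\bk)^2-1\,]$ for
$\bv=A^{-1}\bk$. So (H0) holds when $\bz$ avoids countably many hyperplanes, and
by Theorem~\ref{thm_rank}(c) the behaviour is controllable for almost every $A$.

For $N\in\mN$, consider the open set of those $\bz$ for which
$|\bz\cdot\bk-1|<|\bk|^{-N}$ for some $\bk\in\mZ^d$ with $|\bk|>N$. It is dense.
Indeed, since $d\geq2$, for any $\bz$ there is an unbounded sequence of $\bk$
along which $\bz\cdot\bk$ stays bounded, and a change of $\bz$ of size
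$O(1/|\bk|)$ makes $\bz\cdot\bk=1$. On the intersection of these sets, (H1)
fails at $\lambda=0$. The map $A\mapsto\bz$ is continuous and open. Hence, for a
residual set of $A$, the rank condition holds and the behaviour is not
approximately controllable.
\end{example}

\end{document}
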